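\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{On the nonestimability of correlation in a binary sequence model: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng and Feng showed that the common correlation of a latent one-factor sequence has no consistent estimator when each term is observed only through a single threshold. Their proof reduces estimation to classification and then bounds a Kullback--Leibler divergence under a tail condition on the common factor. We prove the theorem with one pointwise inequality and one integration. The correlation affects the data only through a scalar random threshold, so the minimax risk is bounded below by a multiple of the overlap of two univariate densities. The argument uses no likelihood and no divergence. It holds at every sample size, and it shows that the continuity and tail conditions are unnecessary. We also include a brief proof of the companion result that two thresholds allow estimation at the parametric rate.
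\end{abstract}

\noindent{\bf Key Words: binary data; common factor; consistency; minimax lower bound; thresholding; two-point method}

\section{Introduction}

Binary outcomes often move together because they share an unobserved cause. Borrowers default in the same recession, and stocks in one sector respond to the same news. A standard model for such data is
\begin{equation}\label{model}
A_i=\one\{X_i>\tau\},\qquad X_i=\sqrt{1-a^*}\,Y_i+\sqrt{a^*}\,Y,\qquad i=1,\ldots,n,
\end{equation}
where $\tau$ is known and $Y,Y_1,\ldots,Y_n$ are independent with mean zero and variance one. The parameter $a^*\in(0,1)$ is the correlation between any two of the latent variables $X_i$.

The main theorem of \citet{WF}, their Theorem 1, states that the minimax risk for estimating $a^*$ from $A=(A_1,\ldots,A_n)$ stays bounded away from zero, even if $a^*$ is known to be one of two given values. Their proof, the only one we know of, has two stages. The first follows \citet{Ts}. It passes from the risk to a classification error by Markov's inequality, identifies the Bayes error, and bounds that error in terms of a Kullback--Leibler divergence by the Bretagnolle--Huber inequality. The second writes the two likelihoods as mixture integrals, changes variables, and bounds their ratio uniformly in $n$. This last step requires an assumption on the tails of $Y$. The question we address is
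\begin{center}
\emph{Can the lower bound be read directly from the model, without computing the law of $A$?}
\end{center}
It can. Solving the inequality in \eqref{model} for $Y_i$ shows that every $Y_i$ is compared with the same random threshold, and that $a^*$ appears nowhere else. We hold $Y_1,\ldots,Y_n$ fixed and integrate the loss over this threshold. The sample size then plays no part.

The ingredients are classical. Bounding a sum of two risks by the integral of the smaller of two densities is the two-point method of \citet{LC}. That data generated from a latent variable are no more informative than the variable itself is the principle behind the comparison of experiments \citep{Bl}; \citet{HL} use it for a recent impossibility result on clustered data. The random threshold is familiar in credit risk \citep{Va}, and up to sign it is the variable that Weng and Feng substitute inside their likelihood ratio. In related work, \citet{An} studies when common shocks make least squares inconsistent, and \citet{He} shows that the common correlation of a Gaussian sequence with unknown variance cannot be estimated consistently. Our contribution is to apply the two-point method to the threshold instead of the data. This removes the second stage of the earlier proof, along with its hypothesis, and reduces the first stage to one line.

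Section \ref{results} states the results and compares them with those of Weng and Feng. Section \ref{discussion} discusses the scope of the argument. The proofs are in Section \ref{details}, and they rely on none of the results cited above.

\section{On the nonestimability of correlation}\label{results}

\subsection{Model formulation}

In \eqref{model}, let $Y_1,\ldots,Y_n$ be i.i.d.\ with density $p$ and distribution function $G$, and let $Y$ have density $\gamma$. As in \citet{WF}, both densities are supported on $\mathbb{R}$. We take this to mean that they are positive almost everywhere; Remark \ref{rem:strength} covers the topological meaning of support. Weng and Feng's lower bound also assumes
\begin{itemize}
\item[\textbf{(C)}] $\gamma$ is continuous, and $\limsup_{|z|\to\infty}\gamma(b_1z+c_1)/\gamma(b_2z+c_2)<\infty$ whenever $b_1>b_2>0$ and $c_1,c_2\in\mathbb{R}$.
\end{itemize}
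We do not impose Condition \textbf{C}.

When $a^*=a$, the model can be rewritten as
\begin{equation}\label{threshold}
A_i=\one\{Y_i>W_a\},\qquad W_a=\frac{\tau-\sqrt{a}\,Y}{\sqrt{1-a}}.
\end{equation}
The threshold $W_a$ is independent of $(Y_1,\ldots,Y_n)$ and has density
\begin{equation}\label{density}
f_a(w)=\sqrt{\frac{1-a}{a}}\;\gamma\Big(\frac{\tau-\sqrt{1-a}\,w}{\sqrt{a}}\Big).
\end{equation}

\subsection{Nonestimability of $a^*$}

\begin{theorem}\label{thm:main}
Let $0<a_1<a_2<1$, and let $R:[0,\infty)\to[0,\infty)$ be strictly increasing with $R(0)=0$. Put
\[
\delta=\frac{a_2-a_1}{2},\qquad \omega=\int_{\mathbb{R}}\min\{f_{a_1}(w),f_{a_2}(w)\}\,dw .
\]
Under model \eqref{model}, for every $n\geq1$ and every estimator $T:\{0,1\}^n\to\mathbb{R}$,
\begin{equation}\label{bound}
\max_{a^*\in\{a_1,a_2\}}\E_{a^*}R(|T(A)-a^*|)\;\geq\;\tfrac12R(\delta)\,\omega\;>\;0 .
\end{equation}
In particular,
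\[
\liminf_{n\to\infty}\,\inf_T\max_{a^*\in\{a_1,a_2\}}\E_{a^*}R(|T(A)-a^*|)>0 .
\]
\end{theorem}

Section \ref{proof:main} gives the proof.

\begin{remark}\label{rem:strength}
The last display is the conclusion of Theorem 1 of \citet{WF}. Nothing is lost in the hypotheses or in the constant.
\begin{enumerate}
\item[(1)] The support assumption serves only to give $\omega>0$. Suppose it is read as saying just that $\{\gamma>0\}$ is dense, with $\gamma$ continuous as in Condition \textbf{C}. Then $\{f_{a_1}>0\}$ and $\{f_{a_2}>0\}$ are open and dense. They share an interval, so again $\omega>0$.
\item[(2)] Weng and Feng use Condition \textbf{C} to obtain, in our notation, $f_{a_1}\leq Kf_{a_2}$ for some constant $K$. Their displayed inequalities then give the lower bound $R(\delta)/(2K)$. Such a domination forces $K\geq1$ and $\omega\geq\int f_{a_1}/K=1/K$, so \eqref{bound} is at least as strong.
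\item[(3)] Condition \textbf{C} is a real restriction, even for positive continuous densities. Let $g(z)=e^{-|z|}\sin^2z+e^{-z^2}$. Then $g(3z/2)/g(z)\to\infty$ along the odd multiples of $\pi$. The density obtained by normalizing $g$ and scaling it to variance one therefore violates Condition \textbf{C}, but it is covered by Theorem \ref{thm:main}.
\end{enumerate}
\end{remark}

\begin{remark}
Since \eqref{bound} holds at each $n$, it also gives the weak dependence version stated without proof in Remark 2 of \citet{WF}. Take the two parameter values $\rho_na_1$ and $\rho_na_2$, where $0<\rho_n\leq 1$ and $\rho_n\to0$. The overlap $\omega$ is unchanged if the same invertible affine map is applied to both thresholds, and
\[
\frac{\tau-W_{\rho_na_j}}{\sqrt{\rho_n}}=\sqrt{\frac{a_j}{1-\rho_na_j}}\;Y+O(\sqrt{\rho_n}),
\]
where the last term is nonrandom. Translations and dilations act continuously on $L^1(\mathbb{R})$, so the overlap converges to that of the densities of $\sqrt{a_1}\,Y$ and $\sqrt{a_2}\,Y$, which is positive. Applying \eqref{bound} with $R(t)=t/\rho_n$ yields
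\[
\liminf_{n\to\infty}\,\inf_T\max_{a^*\in\{\rho_na_1,\,\rho_na_2\}}\rho_n^{-1}\,\E_{a^*}|T(A)-a^*|>0 .
\]
\end{remark}

\subsection{From one threshold to two}

Representation \eqref{threshold} also explains the other half of Weng and Feng's phase transition. Two cut points $\tau_1<\tau_2$ produce two random thresholds $(\tau_j-\sqrt{a^*}\,Y)/\sqrt{1-a^*}$. Their difference is $(\tau_2-\tau_1)/\sqrt{1-a^*}$, which is free of $Y$ and determines $a^*$.

Suppose we observe which of $(-\infty,\tau_1]$, $(\tau_1,\tau_2]$ and $(\tau_2,\infty)$ contains each $X_i$. Let $U_j=n^{-1}\sum_{i=1}^n\one\{X_i\leq\tau_j\}$ for $j=1,2$.

\begin{theorem}[Weng and Feng's Theorem 2]\label{thm:three}
Define
\[
\hat a_n=1-\Big[\frac{\tau_2-\tau_1}{G^{-1}(U_2)-G^{-1}(U_1)}\Big]^2\quad\text{if }0<U_1<U_2<1,
\]
and $\hat a_n=1$ otherwise. Then $\sqrt{n}(\hat a_n-a^*)=O_p(1)$ for every $a^*\in(0,1)$.
\end{theorem}

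For completeness we prove this in Section \ref{proof:three}. The estimator and the use of a first-order expansion are due to Weng and Feng. We condition on $Y$ first, which avoids their random neighborhoods and any need for $p$ to be continuous.

\section{Discussion}\label{discussion}

The proof of Theorem \ref{thm:main} uses two facts. The data are a fixed function of $(Y_1,\ldots,Y_n)$ and an independent scalar $W_a$, and the two possible densities of that scalar overlap. The $Y_i$ may therefore have any joint law that does not depend on $a^*$, and no moments are needed. The bound even holds for an estimator that is told all of $Y_1,\ldots,Y_n$.

The fixed function need not be an indicator. With Gaussian $Y,Y_1,\ldots,Y_n$ and $\tau=0$, the variables $Y_i-W_a$ form a Gaussian sequence with common correlation $a$ and variance $1/(1-a)$. Taking $T_w=T(Y_1-w,\ldots,Y_n-w)$ in Section \ref{proof:main} proves \eqref{bound} for every measurable estimator based on this sequence. This recovers the result of \citet{He} mentioned above. His proof compares pairs of models of the same form and conditions on the sample mean.

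The example also bears on Weng and Feng's question about Gaussian copulas. If the common marginal distribution of the $X_i$ is unknown, the model contains these sequences, so no number of cut points makes $a^*$ estimable. The gain from a second cut point in Theorem \ref{thm:three} thus depends on knowing the scale of the latent variables.

\section{Technical details}\label{details}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

For $w\in\mathbb{R}$, let $T_w=T(\one\{Y_1>w\},\ldots,\one\{Y_n>w\})$. This random variable does not involve $Y$ or the parameter. Every real number is at distance at least $\delta$ from one of $a_1$ and $a_2$, and $R$ is nonnegative and increasing. Hence
\[
\sum_{j=1}^2R(|T_w-a_j|)\,f_{a_j}(w)\;\geq\;R(\delta)\min\{f_{a_1}(w),f_{a_2}(w)\}.
\]
When $a^*=a_j$, \eqref{threshold} gives $T(A)=T_{W_{a_j}}$, where $W_{a_j}$ has density $f_{a_j}$ and is independent of $(Y_1,\ldots,Y_n)$. Integrating over $w$ and taking expectations therefore gives
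\[
\sum_{j=1}^2\E_{a_j}R(|T(A)-a_j|)
=\E\int_{\mathbb{R}}\sum_{j=1}^2R(|T_w-a_j|)\,f_{a_j}(w)\,dw\;\geq\;R(\delta)\,\omega .
\]
The larger of the two risks is at least half their sum. Finally, $R(\delta)>R(0)=0$, and $\omega>0$ because both densities are positive almost everywhere by \eqref{density}. Neither number depends on $n$ or $T$. \qed

\subsection{Proof of Theorem \ref{thm:three}}\label{proof:three}

For $y\in\mathbb{R}$, put $w_j=(\tau_j-\sqrt{a^*}\,y)/\sqrt{1-a^*}$. The function $G$ is an increasing homeomorphism from $\mathbb{R}$ onto $(0,1)$, and $G'=p\in(0,\infty)$ almost everywhere by Lebesgue's differentiation theorem. So for almost every $y$, the inverse $G^{-1}$ is differentiable at both $G(w_1)$ and $G(w_2)$. Fix such a $y$ and condition on $Y=y$.

Now $U_j=n^{-1}\sum_i\one\{Y_i\leq w_j\}$, and Chebyshev's inequality gives $U_j=G(w_j)+O_p(n^{-1/2})$. Since $0<G(w_1)<G(w_2)<1$, the event $0<U_1<U_2<1$ has probability tending to one. On this event, differentiability gives
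\[
G^{-1}(U_2)-G^{-1}(U_1)=w_2-w_1+O_p(n^{-1/2})=\frac{\tau_2-\tau_1}{\sqrt{1-a^*}}+O_p(n^{-1/2}).
\]
The map $d\mapsto1-(\tau_2-\tau_1)^2/d^2$ is differentiable at $d=w_2-w_1$ and equals $a^*$ there. Hence $\sqrt n(\hat a_n-a^*)$ is conditionally tight, that is,
\[
q_M(y):=\sup_n\,\pr\big(\sqrt n\,|\hat a_n-a^*|>M\mid Y=y\big)\longrightarrow0\quad\text{as }M\to\infty .
\]
Because $Y$ has a density, $q_M(Y)\to0$ almost surely. By bounded convergence,
\[
\sup_n\,\pr\big(\sqrt n\,|\hat a_n-a^*|>M\big)\leq\E\,q_M(Y)\longrightarrow0 ,
\]
which is the assertion. \qed

\end{document}
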